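# Marginalised nonlinear regression: nearly root-$N$ fitting of almost every exp–log curve in the presence of $x$-errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A straight line with Gaussian errors on both axes can be fitted at the rate $N^{-1/2}$ without knowing how the true $x$ values are distributed. For curves with branch points, the general error bounds in the literature decay more slowly than any power of $N$. We show that almost all of this loss is avoidable for generic closed-form curves. Take any formula built from finitely many exponentials, logarithms and affine combinations, nested to any depth, with all affine coefficients free. For almost every value of the coefficients, maximising the marginal likelihood over the fit parameters and the prior on the true $x$ values recovers the curve and the intrinsic variance with asymptotic error at most $N^{-1/2}\exp\{(\log N)^{1-\gamma}\}$. Here $\gamma>0$ depends only on the length of the formula. We assume independent Gaussian errors with known error bars, an analytic fitting family containing the true curve, and true $x$ values in a known compact interval, with a distribution that has an absolutely continuous part. The subpolynomial factor cannot in general be replaced by a constant, locally uniformly in the model. The proof constructs an approximate holomorphic equation for the curve by running Brownian motion on its Riemann surface.

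## 1. Introduction

Many empirical laws are obtained by fitting a formula to two measured quantities. If only $y$ is uncertain, the form of the formula has little bearing on the attainable precision: under mild conditions, $N$ points determine it to within order $N^{-1/2}$.

An uncertainty on $x$ changes this. Each point acquires a latent true abscissa, and the fit depends on the prior assigned to these values. Bartlett & Desmond (2023), following work that includes Kelly (2007), examined this dependence. They showed that for a straight line with constant error bars, a Gaussian prior with fitted mean and width is asymptotically unbiased whatever the true distribution. They extended their likelihood to other functions by local linearisation, and listed the bias of nonlinear fits, and the role of a richer prior, as the first question for future work. We ask how well a general formula can be fitted when the prior is learned in full from the data.

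The linear case is well understood (Bickel & Ritov 1987; Murphy & van der Vaart 1996). The rate $N^{-1/2}$ is also available for polynomials (Chan & Mak 1985), for algebraic curves (González-Sanz et al. 2025), and for certain entire or meromorphic functions (Stefanski 1989; Taupin 2001; Butucea & Taupin 2008). Each of these methods removes the noise exactly from an equation satisfied by the curve. The estimators of Tsiatis & Ma (2004) likewise need a non-degenerate unbiased estimating function.

Much less is known for other curves. Consistency goes back to Kiefer & Wolfowitz (1956), and nonparametric rates are logarithmic (Fan & Truong 1993). The best general parametric bounds we know are those of Butucea & Taupin (2008), who also allow an unknown law for the $y$-errors. For Gaussian $x$-errors and a function with a branch point, their bounds are no smaller than $\exp(-C\sqrt{\log N})$. Branch points are introduced by logarithms and free exponents, so this case includes many everyday fitting functions.

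We prove the rate $N^{-1/2+o(1)}$, under the assumptions of Section 2.1, for every exp–log formula and almost every value of its constants. There is no restriction on the depth of nesting. The curve may grow like a tower of exponentials, and its branch points may accumulate at essential singularities. The estimator is ordinary marginal maximum likelihood with a free prior.

The main step is to construct a holomorphic function of two variables that almost vanishes on the curve, while its normal derivative stays comparatively large. Coman & Poletsky (2010) studied how small polynomials can be on the curve $(e^z,e^{\alpha z})$, but for estimation it is the derivative that needs control. Our construction uses $L^2$ estimates with singular weights, in the tradition of Bombieri (1970). It also draws on the islands and length–area method of Ahlfors (1935), and on the use of Brownian winding in function theory (Davis 1975).

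Section 2 states the model and the main theorem, and reduces the proof to two steps. Section 3 applies the theorem to familiar functions, Section 4 shows that the exact rate $N^{-1/2}$ can fail, and Section 5 discusses what remains open. The statistical step is proved in Appendix A and the geometric step in Appendices B and C.

## 2. The problem and its solution

### 2.1 Setup

We observe $N$ independent copies of $(x_{\rm o},y_{\rm o},\sigma_x,\sigma_y)$, where

$$
x_{\rm o}=x_{\rm t}+\sigma_x\xi_1,\qquad y_{\rm o}=f(x_{\rm t})+s\,\xi_2,\qquad s^2=\sigma_y^2+\sigma_{\rm int}^2 . \tag{1}
$$

The variables $\xi_1,\xi_2$ are standard normal, and $\xi_1$, $\xi_2$, $x_{\rm t}$ and the pair $(\sigma_x,\sigma_y)$ are independent. We make three assumptions.

1. The true value $x_{\rm t}$ lies in a known compact interval $I$. Its distribution $G$ is unknown and has a non-zero absolutely continuous part.
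2. The error bars $(\sigma_x,\sigma_y)$ lie in a compact subset of $(0,\infty)^2$. The intrinsic variance $\sigma_{\rm int}^2$ is unknown and lies in a known compact subinterval of $[0,\infty)$.
3. The curve $f$ belongs to a fitting family $\{f_\theta:\theta\in\Theta\}$. The set $\Theta\subset\mathbb R^k$ is compact, and $f_\theta(x)$ is real analytic in $(x,\theta)$ near $I\times\Theta$.

We write $\|\cdot\|$ for the supremum norm on $I$. The letter $C$ denotes positive constants, which may depend on the true model and change between occurrences.

### 2.2 Exp–log curves

An *exp–log formula* with $n\ge1$ nodes starts from $v_0=x$ and computes

$$
w_i=b_i+\sum_{j\in P_i}c_{ij}v_j\quad(1\le i\le n+1),\qquad
v_i=\exp w_i\ \text{ or }\ \log w_i\quad(1\le i\le n). \tag{2}
$$

The formula specifies the type of each node and the non-empty sets $P_i\subset\{0,\dots,i-1\}$. Unused nodes are deleted, so each of $1,\dots,n$ belongs to some $P_i$. The real constants $\mathbf c=(b_i,c_{ij})$ are free, and the resulting curve is $f_{\mathbf c}=w_{n+1}$. We say that it is *defined on $I$* if the argument of every logarithm is positive there.

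Products, quotients and real powers of positive quantities are exponentials of combinations of logarithms. Signs can be handled by adding constants. Hence every expression in the arithmetic operations, powers, $\exp$ and $\log$, with non-vanishing denominators and positive bases and logarithm arguments, equals $f_{\mathbf c}$ for some formula and some $\mathbf c$.

### 2.3 Marginalisation with a free prior

Let $\phi_\sigma$ be the centred Gaussian density of width $\sigma$. Marginalising the true values against a prior $G$ gives

$$
\mathcal L(\theta,\sigma_{\rm int}^2,G)=\prod_{i=1}^N\int_I\phi_{\sigma_x^{(i)}}\big(x_{\rm o}^{(i)}-t\big)\,\phi_{s^{(i)}}\big(y_{\rm o}^{(i)}-f_\theta(t)\big)\,dG(t). \tag{3}
$$

No linearisation is made. Let $(\hat\theta,\hat\sigma_{\rm int}^2,\hat G)$ maximise Eq. 3, with $G$ ranging over all probability measures on $I$. A maximiser exists by compactness. By Carathéodory's theorem $\hat G$ may be taken to have at most $N+1$ atoms, so it is a mixture prior with components of zero width.

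**Theorem 1.** *For every exp–log formula there are a number $\gamma>0$, depending only on $n$, and a Lebesgue-null set of constants with the following property. Let $\mathbf c$ lie outside this set, let $f=f_{\mathbf c}$ be defined on $I$, and let the assumptions of Section 2.1 hold. Then almost surely, for all sufficiently large $N$, every maximiser of Eq. 3 satisfies*

$$
\|f_{\hat\theta}-f\|+|\hat\sigma_{\rm int}^2-\sigma_{\rm int}^2|\le N^{-1/2}\exp\{(\log N)^{1-\gamma}\}. \tag{4}
$$

*The null set depends only on the formula.*

The fitting family may be the formula itself or any other analytic family containing $f$, and its parameters may be redundant. Suppose that only one $\theta$ gives the curve $f$, and that the derivatives $\partial f_\theta/\partial\theta_j$ are linearly independent there. Then Eq. 4 also bounds $|\hat\theta-\theta|$, up to a constant.

### 2.4 Approximate equations

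Gaussian noise can be removed from a holomorphic function of $(x,y)$ at little cost, provided the function is bounded on a large complex domain. The function $y-f(x)$ does not qualify, because $f$ has singularities. We therefore look for a substitute. Write $\mathbb B(R)=\{(x,y)\in\mathbb C^2:|x|<R,\ |y|<R\}$.

**Definition.** An *approximate equation* for $f$, of precision $\ell$ and cost $M$, is a holomorphic function $F$ on $\mathbb B(\ell)$ such that

$$
|F|\le1,\qquad \max_{t\in I}|F(t,f(t))|\le e^{-\ell},\qquad \max_{t\in I}|F_y(t,f(t))|\ge e^{-M}. \tag{5}
$$

**Proposition 2.** *Assume the setting of Section 2.1, and let $q\ge1$ and $0<\gamma'<1$. Suppose that, for every large integer $K$, the curve $f$ has an approximate equation of precision $\ell=K^q$ and cost $\ell^{1-\gamma'}$. Then Eq. 4 holds almost surely for all large $N$, for each $\gamma<\gamma'$.*

**Theorem 3.** *For every exp–log formula there are an integer $q=q(n)$ and a null set of constants with the following property. If $\mathbf c$ lies outside this set and $f_{\mathbf c}$ is defined on $I$, then for every large integer $K$ it has an approximate equation of precision $\ell=K^q$ and cost $C\ell^{1-1/q}\log\ell$.*

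Theorem 1 follows on taking $\gamma'=2/(3q)$ and $\gamma=1/(2q)$.

The idea of Theorem 3 is as follows. A holomorphic function that is small on the real arc must also be small along its analytic continuation, to an extent measured by Brownian motion. The continuation cannot be followed for ever, and abandoning it has a price, paid as a measure in the $x$-plane. Near a logarithmic branch point, Brownian motion spreads over many sheets lying above the same values of $x$. If these sheets have different values of $y$, one payment serves them all. For generic constants, the motion almost always reaches such a branch point, or a region of very large $|x|$ or $|y|$, before any intermediate quantity in the formula becomes unmanageable.

## 3. Real-world examples: astrophysical fitting functions

Table 1 expresses several common functions in the form of Eq. 2. Square brackets denote a free affine combination of the listed inputs.

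**Table 1.** Fitting functions covered by Theorem 1.

| Function | Form | Nodes |
|---|---|---|
| Schechter | $Ax^\alpha e^{-x/x_*}$ | $v_1=\log[x]$, $v_2=\exp[x,v_1]$, $f=[v_2]$ |
| Sérsic or Einasto | $A\exp\{-(x/x_*)^a\}$ | $v_1=\log[x]$, $v_2=\exp[v_1]$, $v_3=\exp[v_2]$, $f=[v_3]$ |
| Smoothly broken power law | $Ax^\alpha\{1+(x/x_*)^a\}^\beta$ | $v_1=\log[x]$, $v_2=\exp[v_1]$, $v_3=\log[v_2]$, $v_4=\exp[v_1,v_3]$, $f=[v_4]$ |
| Sum of power laws | $\sum_{j=1}^kA_jx^{\alpha_j}$ | $v_1=\log[x]$, $v_{j+1}=\exp[v_1]$, $f=[v_2,\dots,v_{k+1}]$ |

In each row, on a suitable open set of $\mathbf c$, the formula gives the displayed function with arbitrary shifts of $x$ and $y$. The map from $\mathbf c$ to the displayed parameters and the two shifts is a submersion. The conclusion of Theorem 1 is unaffected by shifting the data, and its null set does not depend on $I$. By Fubini's theorem, Eq. 4 therefore holds for almost every value of the displayed parameters, on every compact interval $I\subset(0,\infty)$.

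The same reasoning covers feed-forward neural networks of any fixed depth and width with the softplus activation $\log(1+e^w)$, for almost all weights. Indeed, for $b,c>0$ the function $\log(b+ce^w)$ is a softplus with shifted input and output.

## 4. Limits on the attainable precision

The exponent $1/2$ cannot be improved even when the true $x$ values are known. We now show that some additional factor is needed in general. The argument is a two-point bound in the manner of Donoho & Liu (1991).

**Proposition 4.** *Suppose that the error bars are constant, and that $G$ dominates $a$ times Lebesgue measure on a subinterval $J$, for some $a>0$. Suppose also that no non-zero entire function on $\mathbb C^2$ vanishes on the graph of $f$. Then for continuous curves $f_1$ with $\delta=\|f_1-f\|\to0$, there are priors $G_1$ such that the Hellinger distance between the models $(f,G)$ and $(f_1,G_1)$ is $o(\delta)$.*

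*Proof.* Rescale the axes so that the noise has the standard bivariate normal density $\phi$. Shift them so that the law $\mu$ of $(x_{\rm t},f(x_{\rm t}))$ has mean zero. Jensen's inequality gives $\mu*\phi\ge\phi/C$.

For a compactly supported signed measure $\lambda$, the Hermite expansion gives

$$
\Big(\int\frac{(\lambda*\phi)^2}{\phi}\Big)^{1/2}=\max_{\Phi\in\mathcal B}\int\Phi\,d\lambda=:|\lambda|_* .
$$

Here $\mathcal B$ consists of the real series $\sum\Phi_{jk}x^jy^k$ with $\sum j!\,k!\,\Phi_{jk}^2\le1$. It is a convex set of entire functions, compact under locally uniform convergence. The Hellinger distance between $\mu*\phi$ and $\mu_1*\phi$ is thus at most $C|\mu_1-\mu|_*$.

Take $G_1=G+u(t)\,dt$, with $u$ supported on $J$ and $|u|\le a$. Let $\mu_1$ be its image on the graph of $f_1$. By the minimax theorem,

$$
\min_u|\mu_1-\mu|_*=\max_{\Phi\in\mathcal B}\Big\{\int\big[\Phi(t,f_1(t))-\Phi(t,f(t))\big]dG-a\int_J|\Phi(t,f_1(t))|\,dt\Big\}.
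$$

The first integral is at most $C\delta$ and the maximum is non-negative. So at a maximiser the second integral is $O(\delta)$. Every limit of maximisers as $\delta\to0$ therefore vanishes on the graph over $J$, hence over $I$, and so is zero.

The maximisers and their derivatives consequently tend to zero locally uniformly, which makes the first integral $o(\delta)$. Testing with $\Phi=\pm1$ shows that the optimal $G_1$ has mass $1+o(\delta)$. Normalising it completes the proof. ∎

Take $\delta=AN^{-1/2}$, for any fixed $A$. The two laws of the whole sample then merge in total variation. Under one of them, any estimator of the curve errs by at least $\delta/2$ with probability at least $1/2-o(1)$.

The hypothesis holds for a Schechter function with irrational $\alpha$. An entire function vanishing on its graph also vanishes at every point $(t,e^{2\pi\mathrm i\alpha k}f(t))$, $k\in\mathbb Z$, by continuation around the origin. These points accumulate for each $t$, so the function is zero. Butucea & Taupin (2008) asked whether root-$N$ estimation is possible for every regression function. In the locally uniform sense, it is not.

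## 5. Discussion and Conclusion

Under the assumptions of Section 2.1, ignorance of the true $x$ distribution costs at most a subpolynomial factor when fitting almost any exp–log curve. Marginal likelihood achieves this once the prior is left free. The complex analysis enters only in the proof, and the estimator does not use it.

Four questions remain. First, Theorem 1 concerns almost every $\mathbf c$. It does not decide what happens at a prescribed value, for example when constants are fixed or tied together. Second, the result is asymptotic and our $\gamma$ is small, so Eq. 4 does not supply practical error bars. Third, we have treated an unrestricted prior and the exact likelihood. We make no claim for a fixed number of Gaussian components or for a linearised likelihood. Finally, the theorem does not cover unbounded $x$ distributions, correlated errors, or trigonometric and special functions.

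## Appendix A. Analytic maximum-likelihood and error calculations

This appendix proves Proposition 2.

### A.1 Convergence of the fitted density

We use the moment-matching argument of Ghosal & van der Vaart (2001). Let $u$ be small and put $L=\log(1/u)$.

As a function of its mean, the Gaussian kernel in Eq. 3 is bounded on any fixed complex bidisc, uniformly in the observation and the permitted variances. Its Taylor polynomial of degree $CL$ therefore approximates it to within $u^4$ on a bounded set containing all the graphs. So the density is determined to within $Cu^4$ by $\sigma_{\rm int}^2$ and $O(L^2)$ moments of $(x_{\rm t},f_\theta(x_{\rm t}))$. Each of these has size at most $e^{CL}$ and is needed to accuracy $e^{-CL}$. The densities also have a common Gaussian envelope. The Hellinger bracketing entropy is therefore $\mathcal H(u)\le CL^3$.

Theorem 1 of Wong & Shen (1995) provides constants $a_1,\dots,a_4>0$ with the following property. Suppose that

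$$
\int_{\varepsilon^2/256}^{\sqrt2\,\varepsilon}\mathcal H(u/a_3)^{1/2}du\le a_4\sqrt N\varepsilon^2 .
$$

Then, outside an event of probability $4e^{-a_2N\varepsilon^2}$, every density at Hellinger distance at least $\varepsilon$ from the truth has likelihood ratio below $e^{-a_1N\varepsilon^2}$.

We may take $\varepsilon_N=CN^{-1/2}(\log N)^{3/2}$. By the Borel–Cantelli lemma, every maximiser is eventually within $\varepsilon_N$ of the truth. The squared distance is an average over $(\sigma_x,\sigma_y)$, so the same bound holds conditionally on some value of the error bars.

It is therefore enough to prove the following, uniformly in the error bars. Let $(f_1,\sigma_{\rm int}^2+\rho,G_1)$ be a permitted model whose conditional law $\mathsf P_1$ is within Hellinger distance $\varepsilon$ of the true conditional law $\mathsf P$. Put $r=f_1-f$ and $\delta=\|r\|+|\rho|$. Then, for small $\varepsilon>0$,

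$$
\delta\le2\varepsilon\exp\{C(\log1/\varepsilon)^{1-\gamma'}\}. \tag{A1}
$$

We first note that $\delta\to0$ as $\varepsilon\to0$. By compactness it suffices to consider $\mathsf P_1=\mathsf P$. Comparing characteristic functions shows that one of the two laws of the true point is the other convolved with a Gaussian of variance $|\rho|$ in $y$. Both have compact support, so $\rho=0$ and they coincide. Then $r$ vanishes on the infinite support of $G$, and so vanishes identically.

### A.2 Removing the noise

The next lemma uses the usual debiasing of polynomials (Stefanski 1989; Wu & Yang 2020).

**Lemma A1.** *If $\ell$ is large and $\Phi$ is holomorphic on $\mathbb B(\ell/2)$ with $|\Phi|\le1$, then*

$$
\Big|\int\Phi(t,f(t))\,dG-\int\big(\Phi+\tfrac\rho2\Phi_{yy}\big)(t,f_1(t))\,dG_1\Big|\le C(\varepsilon+e^{-\ell}+\rho^2).
$$

*Proof.* The Taylor coefficients of $\Phi$ of degree $k$ are at most $(2/\ell)^k$. Let $Q$ be its truncation at degree $\ell$. On any fixed bounded set, this changes $\Phi$ and $\Phi_{yy}$ by at most $e^{-\ell}$.

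Put $\widetilde Q(x,y)=\mathbb E\,Q(x+\mathrm i\sigma_x\xi_1,y+\mathrm is\xi_2)$. Then

$$
\int\widetilde Q\,d\mathsf P=\int Q(t,f(t))\,dG,\qquad
\int\widetilde Q\,d\mathsf P_1=\int\big(e^{\rho\partial_y^2/2}Q\big)(t,f_1(t))\,dG_1 .
$$

A monomial of degree $k\ge1$ is transformed into a function with $L^2$ norm at most $(C\sqrt k)^k$ under either law. Summing over $k\le\ell$ bounds both norms of $\widetilde Q$ by $C$. By Cauchy–Schwarz, the two integrals differ by at most $C\varepsilon$.

Finally, $|Q|\le C$ on $\mathbb B(\ell/4)$, so $|\partial_y^{2j}Q|\le C(2j)!\,(8/\ell)^{2j}$ on bounded sets. For $j\le\ell/2$ we have $(2j)!/j!\le\ell^j$. The terms of order $j\ge2$ in $e^{\rho\partial_y^2/2}Q$ therefore sum to $O(\rho^2)$. ∎

The same argument applied to $x^k$ gives

$$
\Big|\int t^k\,d(G-G_1)\Big|\le\varepsilon\,(C\sqrt k)^k. \tag{A2}
$$

### A.3 The sign of the residual

**Lemma A2.** *There is a real monic polynomial $\Pi$, with degree and zeros bounded independently of $f_1$, such that $\Pi r$ does not change sign on $I$ and $|\Pi r|\ge\|r\|\,\Pi^2/C$ there.*

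*Proof.* We use the Bautin ideal, as in Françoise & Yomdin (1997). Let $\zeta$ map a small neighbourhood of $I$ conformally onto the unit disc. Write $f_\theta-f=\sum a_k(\theta)\zeta^k$, where the $a_k$ are holomorphic and uniformly bounded near $\Theta$.

At each point of $\Theta$, the ideal generated by the germs of the $a_k$ is generated by finitely many of them. Cartan's theorem states that, on a suitable neighbourhood, every bounded holomorphic function with germ in such an ideal is a combination of the generators, with coefficients bounded by a constant times its norm (Hörmander 1990, Theorem 6.3.5). By compactness there is a $d$ such that $|a_k|\le C\max_{j\le d}|a_j|$ on $\Theta$ for every $k$.

The non-zero functions $r/\max_{j\le d}|a_j|$ thus form a normal family, none of whose limits is zero. For each limit, choose a neighbourhood of $I$ that is symmetric under conjugation and has no zeros of the limit on its boundary. For members of the family close to this limit, let $\Pi$ have the same zeros as $r$ in that neighbourhood. The minimum modulus principle gives $|r/\Pi|\ge\|r\|/C$ on $I$, where $r/\Pi$ is real. Finitely many such choices cover the family. ∎

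### A.4 Errors in the curve and the scatter

Put $\eta=\varepsilon+\delta^2$. Choose the least $\ell=K^q$ with $e^{-\ell}\le\eta$, so that $\ell\le2\log(1/\eta)$ for small $\eta$. Let $F$ be an approximate equation of cost $M=\ell^{1-\gamma'}$, and put $g(x)=F_y(x,f(x))$. A star will denote conjugation of Taylor coefficients.

We claim that, for $\Pi=1$ or for the polynomial of Lemma A2,

$$
\int\Pi^2|g|^2\,dG_1\ge e^{-CM}. \tag{A3}
$$

The function $g$ is holomorphic and bounded by one on a fixed neighbourhood of $I$. Also $|g|\ge e^{-M}$ at some point of $I$. Write $-\log|g|$ as a non-negative harmonic function plus a sum of Green functions. Harnack's inequality and the integrability of the logarithm give $\int_I\log|g|\,dt\ge-CM$.

Now $G$ dominates a multiple of Lebesgue measure on a set of positive length. Jensen's inequality therefore proves Eq. A3 with $G$ in place of $G_1$.

To pass to $G_1$, note that $\Pi^2gg^*$ is bounded and holomorphic near $I$. It can be approximated on $I$, to within a quarter of this lower bound, by a polynomial of degree $CM$ with coefficients at most $e^{CM}$. By Eq. A2, the integrals of that polynomial under $G$ and $G_1$ differ by at most $\varepsilon e^{CM\log M}$. This is negligible because $\varepsilon\le e^{-\ell/2}$, and the claim follows.

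On $I$, Taylor's theorem gives

$$
F(t,f_1(t))=g(t)r(t)+O(\eta),\qquad F_y(t,f_1(t))=g(t)+O(\delta).
$$

Apply Lemma A1 to $\Phi=FF^*$. On both graphs $\Phi=O(\eta)$, and on the graph of $f_1$ we have $\Phi_{yy}/2=|g|^2+O(\delta+\eta)$. Hence

$$
|\rho|\int|g|^2dG_1\le C\eta .
$$

Next apply it to $\Pi FF_y^*$, divided by $\ell^C$ to make it bounded by one. This gives

$$
\Big|\int\Pi r\,|g|^2dG_1\Big|\le\ell^C(\eta+|\rho|).
$$

With Lemma A2 and Eq. A3, the last two bounds yield

$$
\delta\le\eta\exp\{C(\log1/\eta)^{1-\gamma'}\}.
$$

If $\delta^2>\varepsilon$, this reads $\delta\le\delta^{2-o(1)}$, which is impossible for small $\delta>0$. So $\varepsilon\le\eta\le2\varepsilon$, and Eq. A1 follows. Taking $\varepsilon=\varepsilon_N$ proves Proposition 2. ∎

## Appendix B. Properties of exp–log curves

Throughout, $K$ is a large integer and $\ell=K^q$, where $q$ will be fixed in Appendix C. The notation $K^{O(1)}$ denotes a bound whose exponent depends only on $n$, and in particular not on $q$.

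We say that a statement holds *generically* if, in each bounded box of constants $\mathbf c$, the measure of the set where it fails is summable over $K$. By the Borel–Cantelli lemma, it then holds for almost every $\mathbf c$ and all large $K$.

### B.1 The Riemann surface

Give node $i$ a complex coordinate $z_i$, subject to

$$
z_i=w_i,\quad v_i=e^{z_i}\quad\text{(exponential node)},\qquad
e^{z_i}=w_i,\quad v_i=z_i\quad\text{(logarithmic node)}.
$$

The first $i$ equations define a closed set $X_i\subset\mathbb C^{i+1}$, with coordinates $(x,z_1,\dots,z_i)$. Their Jacobian in $z$ is triangular and invertible. So $X_i$ is a smooth complex curve, possibly disconnected, on which $x$ is a local coordinate. It depends only on the constants of the first $i$ nodes.

Put $X=X_n$, and regard $f=w_{n+1}$ as a holomorphic function on $X$. Primes denote $d/dx$. The area element $dA$ and the Laplacian $\Delta$ refer to the coordinate $x$.

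Define

$$
K_i=K^{2(n+2-i)}\ \ (1\le i\le n+1),\qquad H=2K_1,\qquad z_0=\frac{Hx}{4\ell},
$$

and let $\Omega_i=\{p\in X_i:|z_j|<H\text{ for }0\le j\le i\}$ and $\Omega=\Omega_n$. By induction, $z_i'$ and $w_i'$ are polynomials of bounded degree in the $e^{\pm z_j}$. In particular they are at most $e^{CH}$ on $\Omega$.

**Lemma B1.** *Consider a subset of $\Omega_i$ defined by a bounded number of polynomial equations and inequalities, of bounded degree, in the real and imaginary parts of $x$, $z_j$ and $e^{\pm z_j}$ ($j\ge1$). It has $K^{O(1)}$ connected components, whatever the coefficients.*

*Proof.* Divide the range of each $z_j$, $j\ge1$, into unit squares. On the square centred at $a$, write $e^{z_j}=e^ae^{z_j-a}$, and treat $a$ and $e^{\pm a}$ as parameters. On each product of squares, our set then belongs to one fixed family definable in the o-minimal structure $\mathbb R_{\rm an}$. The members of such a family have a uniformly bounded number of components (Gabrielov 1968; van den Dries 1986). There are $K^{O(1)}$ products of squares. ∎

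We use three consequences.

- At most $K^{O(1)}$ points of $\Omega_i$ lie above any $x$.
- The function $w_{i+1}$ has $K^{O(1)}$ critical values on $\Omega_i$.
- If $\varphi$ is one of the $z_j$ or $w_j$ defined on $X_i$, the area formula gives, for measurable $S\subset\mathbb C$,

$$
\int_{\Omega_i\cap\varphi^{-1}(S)}|\varphi'|^2dA\le K^{O(1)}\operatorname{area}(S). \tag{B1}
$$

### B.2 Separation of the sheets

Put $\Lambda=2nH^2$. Let $E$ be the set of $x$ above which there are two distinct points $p,\tilde p\in\Omega$ with $|f(p)-f(\tilde p)|<e^{-\Lambda}$. This set is open.

**Lemma B2.** *Generically, the area of $E$ and the length of $E\cap\mathbb R$ are both at most $e^{-H^2/2}$.*

*Proof.* Fix $x$. Call $\mathbf c$ bad at $x$ if, for some $i\le n+1$, some $j\in P_i$ and some $p,\tilde p\in\Omega_{i-1}$ above $x$,

$$
\operatorname{dist}\big(w_i(p)-w_i(\tilde p),\,2\pi\mathrm i\mathbb Z\big)<e^{-H^2}\min\{1,|v_j(p)-v_j(\tilde p)|\}. \tag{B2}
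$$

Vary $c_{ij}$ over a bounded interval, holding the other constants fixed. The points $p,\tilde p$ do not move. The difference on the left traces a segment at speed $a=|v_j(p)-v_j(\tilde p)|$, and passes near at most $C(1+a)$ points of $2\pi\mathrm i\mathbb Z$. So Eq. B2 holds on a set of length at most $Ce^{-H^2}$. Summing over the pairs of points, the bad constants have measure at most $K^{O(1)}e^{-H^2}$.

Suppose that $\mathbf c$ is not bad at $x$, and take distinct $p,\tilde p\in\Omega$ above $x$. Put $d_i=\min\{1,|v_i(p)-v_i(\tilde p)|\}$, with $v_{n+1}=f$. For $|z|,|\tilde z|<H$ we have

$$
C^{-1}e^{-H}\min\{1,\operatorname{dist}(z-\tilde z,2\pi\mathrm i\mathbb Z)\}\le|e^z-e^{\tilde z}|\le e^H|z-\tilde z| .
$$

The failure of Eq. B2 therefore gives $d_i\ge e^{-2H^2}d_j$ whenever $j\in P_i$.

The first coordinate in which $p$ and $\tilde p$ differ belongs to a logarithmic node $j$. The difference is a non-zero multiple of $2\pi\mathrm i$, so $d_j=1$. This node is joined to the output by a chain of at most $n$ links. Hence $d_{n+1}\ge e^{-\Lambda}$, and $x\notin E$.

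Now integrate over $|x|<4\ell$, with respect to area and then with respect to length on the real axis. Markov's inequality gives the result. ∎

### B.3 The branch points

The argument of a logarithm might become small without having a zero nearby, as $e^x$ does in the left half-plane. The next lemma excludes this in the region we need.

**Lemma B3.** *The following holds generically for each logarithmic node $i$. Let $O$ be a component of $\{|w_i|<e^{-K}\}\subset X_{i-1}$ containing a point with $\max_{0\le j<i}|z_j|\le H/2$. Then $w_i$ maps $O$ biholomorphically onto the disc of radius $e^{-K}$.*

*Proof.* Write $w_i=b_i+u$. Fix all constants except $b_i\in[-B,B]$, so that $X_{i-1}$ and $u$ are fixed. First discard the $b_i$ for which $-b_i$ is within $e^{-K}$ of a critical value of $u$ on $\Omega_{i-1}$. These have measure at most $K^{O(1)}e^{-K}$.

If $O\subset\Omega_{i-1}$, then $O$ is relatively compact. So $w_i$ is a proper map of $O$ onto the disc with no critical points, and is biholomorphic.

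Otherwise $O$ contains a path along which the real or imaginary part of some $z_j$ sweeps an interval of length at least one. We may take this path to lie in

$$
S=\{p\in\Omega_{i-1}:|\operatorname{Im}u|<e^{-K},\ |\operatorname{Re}u|<B+1\}.
$$

We bound the measure of the $b_i$ for which this happens with $\operatorname{Re}z_j$. The other cases are identical.

Let $\Gamma_\lambda=\{p\in S:\operatorname{Re}z_j=\lambda\}$. For almost every $\lambda$ this is a smooth curve, and by Lemma B1 it has $K^{O(1)}$ components. The real numbers $b$ for which $|u+b|<e^{-K}$ somewhere on $\Gamma_\lambda$ therefore have measure at most

$$
\int_{\Gamma_\lambda}|u'|\,|dx|+K^{O(1)}e^{-K}.
$$

Each $b_i$ under consideration is counted for a set of $\lambda\in(-H,H)$ of length at least one. It thus suffices to integrate this bound over $\lambda$. The coarea formula, Cauchy–Schwarz and Eq. B1 give

$$
\int d\lambda\int_{\Gamma_\lambda}|u'|\,|dx|=\int_S|u'||z_j'|\,dA\le\Big(\int_S|u'|^2dA\int_S|z_j'|^2dA\Big)^{1/2}\le K^{O(1)}e^{-K/2}.
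$$

The total exceptional measure is summable over $K$. ∎

### B.4 Brownian motion on the surface

Fix a rational $x_0$, and consider the constants for which all logarithms have positive arguments at $x_0$. Let $p_0\in X$ be the real point above $x_0$. Let $D$ be the component containing $p_0$ of

$$
\{p\in X:\ |x|<2\ell,\ \ |z_i|<K_i\ (1\le i\le n),\ \ |f|<e^{K_{n+1}}\}.
$$

Its closure is a compact subset of $\Omega$. Each boundary point lies on a level arc of the modulus of a non-constant holomorphic function, and this arc is outside $D$. Hence $D$ is regular for the Dirichlet problem.

Lift standard planar Brownian motion in $x$ to $X$, starting at $p_0$, and stop it on $\partial D$. Also kill it at the rate $V=V_{\rm out}+\sum_iV_i$, where the sum is over logarithmic nodes and

$$
V_i=|z_i'|^2\,\mathbf 1\{\operatorname{Re}z_i<-2K\},\qquad V_{\rm out}=|f'/f|^2\,\mathbf 1\{|f|>e^K\}.
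$$

By Section B.1,

$$
V\le e^{CH}\ \text{ on }D,\qquad\int_DV\,dA\le K^{O(1)}. \tag{B3}
$$

Let $\chi/\pi$ be the expected occupation density of the process. Let $\omega$ be the sub-probability law of the point at which it reaches $\partial D$ alive. The function $\chi$ is continuous away from $p_0$ and vanishes outside $D$. Its sum over the points above $x$ is at most $\log(4\ell/|x-x_0|)$, by comparison with the Green function of the disc $|x|<2\ell$. The place of killing has density $\chi V/\pi$. Dynkin's formula gives

$$
\frac1{2\pi}\Delta\chi=\frac{\chi V}{\pi}\,dA+\omega-\delta_{p_0}. \tag{B4}
$$

We use two standard facts about Brownian motion.

(a) Planar Brownian motion started at distance $a$ from a line travels distance $b$ before hitting the line with probability at most $Ca/b$.

(b) Suppose linear Brownian motion is killed at unit rate on one side of a level, and starts on the other side. It penetrates alive to depth $a$ with probability at most $1/\cosh(\sqrt2a)$.

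By conformal invariance, $z_i$ is a time-changed planar Brownian motion, and $V_i$ is killing at unit rate in its own clock. The same holds for the linear motion $\log|f|$ and the rate $V_{\rm out}$.

**Lemma B4.** *For almost every $\mathbf c$ and all large $K$, we have $\omega(\{|x|<2\ell\})\le C/K$.*

*Proof.* We consider each of the other ways of reaching $\partial D$.

To reach $|f|=e^{K_{n+1}}$, the process $\log|f|$ must penetrate alive to depth $K^2-K$. By (b), this has exponentially small probability.

Consider a logarithmic node $i$. To reach $|z_i|=K_i$, the process must either do so before hitting $\operatorname{Re}z_i=-3K$, or penetrate alive to depth $K$. By (a) and (b), the probability is at most $C/K$.

Now consider an exponential node $j$. By (a), the probability of reaching $|z_j|=K_j$ before $\operatorname{Re}z_j=K_j/K$ is at most $C/K$. It remains to bound the probability that the latter level is reached inside $\overline D$.

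Choose $i$ with $j\in P_i$. Let $\tau$ be the first time that the lift of the path to $X_{i-1}$ reaches this level. If the process on $X$ is still in $\overline D$ at that time, then

$$
|v_j(\tau)|=e^{K_j/K}\ge e^{KK_i},\qquad |w_i(\tau)|\le e^{K_i}.
$$

The second inequality holds whether $i$ is an exponential node, a logarithmic node or the output.

Neither $\tau$ nor the lift to $X_{i-1}$ depends on $c_{ij}$. For a fixed path and fixed other constants, these inequalities therefore confine $c_{ij}$ to an interval of length at most $2e^{K_i-KK_i}\le e^{-K}$. By Fubini's theorem and Markov's inequality, the probability in question is generically at most $1/K$. ∎

The next lemma shows that killing at a logarithmic branch point is spread over many sheets.

**Lemma B5.** *If the conclusion of Lemma B3 holds and $K$ is large, then for each logarithmic node $i$,*

$$
\int_{\mathbb C}\ \max_{p\in D,\ x(p)=x}\chi(p)V_i(p)\ dA(x)\le\frac CK ,
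$$

*where an empty maximum is zero.*

*Proof.* Begin a trial when $\operatorname{Re}z_i$ reaches $-3K/2$, and end it when $\operatorname{Re}z_i$ returns to $-K$. Repeat this for as long as the process runs. Killing by $V_i$ occurs only during trials.

In a trial, a free motion reaches $-3K$ before $-K$ with probability $1/4$. By (b), the conditional probability of a further trial is thus at most $4/5$. The expected number of trials is at most five.

At the start of a trial, the projection of the process to $X_{i-1}$ lies in a component $O$ covered by Lemma B3. The part of $X_i$ above $O$ is the half-plane $\operatorname{Re}z_i<-K$, with $z_i$ as a global coordinate. Ignore the boundary of $D$ and the other killing rates during the trial. This can only increase the density of killing by $V_i$.

Before being killed, the motion must hit the line $\operatorname{Re}z_i=-2K$. Its hitting density there is bounded by a Cauchy density, and so by $2/(\pi K)$. The subsequent evolution commutes with vertical translations. Hence the density of the place of killing, in the coordinate $z_i$, is at most

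$$
\frac2{\pi K}\,\kappa(\operatorname{Re}z_i),\qquad\text{where }\kappa\ge0\text{ and }\int\kappa\le1 .
$$

In the coordinate $x$, this bound becomes

$$
\beta_O=\frac2{\pi K}\,\kappa(\log|w_i|)\,|w_i'/w_i|^2\,\mathbf 1_O .
$$

It is the same on every sheet above $O$, so it is a function on $X_{i-1}$. Since $w_i$ is one-to-one on $O$, its integral is at most $4/K$.

Let $\beta$ be the expected sum of the functions $\beta_O$ over all trials. Then $\int_{X_{i-1}}\beta\,dA\le20/K$. A density at a point of $X$ is at most the projected density at its image in $X_i$. The strong Markov property therefore gives $\chi(p)V_i(p)/\pi\le\beta(\bar p)$ almost everywhere, where $\bar p$ is the image of $p$ in $X_{i-1}$. The maximum in the lemma is at most $\pi$ times the sum of $\beta$ over the points of $X_{i-1}$ above $x$. Integrating proves the result. ∎

### B.5 Summary

Take the union of the exceptional sets over all rational $x_0$ and over countably many boxes. This is a null set depending only on the formula and on $q$. Outside it, the conclusions of Lemmas B2–B5 hold for all large $K$.

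## Appendix C. Construction of the approximate equation

We now prove Theorem 3. Fix $\mathbf c$ outside the null set of Section B.5, and a rational $x_0\in I$.

### C.1 A plurisubharmonic weight

The real branch over $I$ extends to a fixed complex neighbourhood of $I$. For large $K$, this neighbourhood lies in $D$ and $V$ vanishes on it. Comparison with its Green function gives $\chi\ge1/C_0$ on the real branch over a smaller fixed neighbourhood $U$ of $I$. Put

$$
m=C_0\ell,\qquad h=\max\{-m\chi,-\ell\}.
$$

Thus $h=-\ell$ on that branch over $U$, and $h=0$ outside $D$. We take $q$ large enough that $\ell\ge2\Lambda$.

Define a measure on the disc $|x|<2\ell$ by

$$
\nu=m\,x_*\omega+\frac1\pi\Big[m\sum_i\max_p\chi V_i+2\Lambda\sum_pV+m\,\mathbf 1_E\sum_p\chi V\Big]dA . \tag{C1}
$$

Here $p$ runs over the points of $D$ above $x$, and $x_*\omega$ is the projection of $\omega$, restricted to the open disc.

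By Lemmas B4 and B5, the first two terms have mass at most $C\ell/K$. By Eq. B3, the third has mass $K^{O(1)}$. For the fourth, use Lemma B2, Eq. B3, the logarithmic bound on $\sum_p\chi$ and Cauchy–Schwarz. Its mass is at most $C\ell^2e^{CH-H^2/4}\le1$. The total mass therefore satisfies

$$
|\nu|\le C\ell/K+K^{O(1)}. \tag{C2}
$$

On $\mathbb B(2\ell)$, set

$$
\psi(x,y)=\sum_{p\in D,\ x(p)=x}T_p(y)+\int\log|x-\zeta|\,d\nu(\zeta),\qquad
T_p(y)=\max\Big\{\log\frac{|y-f(p)|}{4e^H},\,h(p)\Big\}.
$$

The first entry of the maximum is negative for $p$ near $\overline D$. So $T_p\le0$, and $T_p$ continues by zero across $\partial D$.

**Lemma C1.** *The function $\psi$ is plurisubharmonic on $\mathbb B(2\ell)$.*

*Proof.* Work near a point $(x_*,y_*)$. There the sum may be taken over the local sheets through the finitely many points of $\overline D$ above $x_*$. Call such a point $p$ *active* if $|y_*-f(p)|\le4e^{H+h(p)}$. The term belonging to an inactive point is pluriharmonic near $(x_*,y_*)$.

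For an active point, let $\nu_p$ be the projection of the measure $m(\chi V\,dA/\pi+\omega)$ from its local sheet. Let $L_p(x)$ be the logarithmic potential of $\nu_p$. By Eq. B4, $-m\chi+L_p$ is subharmonic. So $T_p+L_p$ is a maximum of three plurisubharmonic functions. It therefore suffices to show that, near $x_*$,

$$
\sum_{p\ \rm active}\nu_p\le\nu .
$$

The first term of Eq. C1 covers all the contributions of $\omega$. If $m\chi(p)<2\Lambda$, the same inequality holds nearby. The third term of Eq. C1 then covers the remaining contributions of all such points together.

Every other active point has $h(p)\le-2\Lambda$, and so

$$
|y_*-f(p)|\le4e^{H-2\Lambda}<\tfrac12e^{-\Lambda}.
$$

In particular $|f(p)|<2\ell+1<e^K$, so $V_{\rm out}$ vanishes near $p$. If there is only one such point, the second term of Eq. C1 covers it. If there are several, then $x_*$ lies in the open set $E$, and the fourth term covers them all. ∎

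We next choose a point $t_1\in I$. The integral of the negative part of $\log|t-\zeta|$ over $t\in I$ is bounded uniformly in $\zeta$. The potential of $\nu$ is therefore at least $-C|\nu|$ on half of $I$. By Lemma B2, we can choose $t_1$ in this half and outside $E$.

Let $y_0=f(t_1)$ on the real branch. Let $y_1,\dots,y_d$ be the values of $f$ at the other points of $D$ above $t_1$. Then $d\le K^{O(1)}$ and $|y_0-y_j|\ge e^{-\Lambda}$.

Put $M=C|\nu|\log\ell+(d+1)(H+\Lambda+2)$. With $f$ now denoting the real branch over $U$, the definition of $\psi$ gives

$$
\psi\le M\quad\text{on }\mathbb B(2\ell), \tag{C3}
$$

$$
\psi(x,y)\le M-\ell\quad\text{if }x\in U\text{ and }|y-f(x)|\le e^{-\ell}, \tag{C4}
$$

$$
\psi(t_1,y)\ge\max\{\log|y-y_0|,-\ell\}+\sum_{j=1}^d\log|y-y_j|-M. \tag{C5}
$$

By Eq. C2, $M\le(C\ell/K+K^{O(1)})\log\ell$. The exponent in $K^{O(1)}$ depends only on $n$. We now fix $q$ to exceed it by at least one, which gives

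$$
M\le C\ell^{1-1/q}\log\ell. \tag{C6}
$$

### C.2 Extension from a vertical line

We use the theorem of Ohsawa & Takegoshi (1987) in the following form. Let $W\subset\mathbb C^2$ be a bounded pseudoconvex domain on which $|x-t_1|<R$, and let $\varphi$ be plurisubharmonic on $W$. Let $F_0$ be holomorphic on the slice $W\cap\{x=t_1\}$, with finite weighted norm. Then $F_0$ has a holomorphic extension $F$ to $W$ satisfying

$$
\int_W|F|^2e^{-\varphi}\le CR^2\int_{W\cap\{x=t_1\}}|F_0|^2e^{-\varphi},
$$

where $C$ is absolute.

Apply this with $W=\mathbb B(2\ell)$, $\varphi=4\psi$ and

$$
F_0(y)=(y-y_0)\prod_{j=1}^d(y-y_j)^2 .
$$

By Eq. C5, the integral over the slice is at most

$$
e^{4M}\int_{|y|<2\ell}|y-y_0|^2\min\{|y-y_0|^{-4},e^{4\ell}\}\,dA(y)\le C\ell e^{4M}.
$$

The extension therefore satisfies $\int|F|^2e^{-4\psi}\le C\ell^3e^{4M}$. Eq. C3 and the mean value inequality give

$$
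|F|\le C\ell^{3/2}e^{4M}\quad\text{on }\mathbb B(\ell).
$$

For $t\in I$, use the volume-preserving coordinates $(x,\,y-f(x))$. Apply the mean value inequality on a bidisc about $(t,0)$, with a small fixed radius in the first coordinate and radius $e^{-\ell}$ in the second. Its volume is at least $e^{-2\ell}/C$. By Eq. C4,

$$
|F(t,f(t))|^2\le Ce^{2\ell}\,e^{4(M-\ell)}\,\ell^3e^{4M}=C\ell^3e^{8M}e^{-2\ell}.
$$

Finally,

$$
|F_y(t_1,y_0)|=\prod_{j=1}^d|y_0-y_j|^2\ge e^{-2M}.
$$

Dividing $F$ by $C\ell^{3/2}e^{4M}$ gives an approximate equation of precision $\ell$ and cost $6M+C\log\ell$. By Eq. C6 this proves Theorem 3, and with it Theorem 1. ∎
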